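# Identifying Undirected Networks and Higher-Order Interactions from Equilibrium Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order Friedkin–Johnsen model, agents are influenced along random walks of several lengths, weighted by the coefficients of a polynomial. Earlier work computes the equilibrium from the network. We study the inverse problem on connected undirected networks without loops, where every agent has an unknown resistance in $(0,1)$. For known coefficients, we prove that the map from innate to equilibrium opinions determines every weighted network up to scale, and all resistances, if and only if the polynomial is strictly increasing on $[-1,1]$. If its derivative is bounded away from zero, recovery is a convex program whose condition number does not depend on the network. For unknown coefficients of order at most $T$, we prove that every unweighted network of diameter at least $T+2$ is identified among unweighted networks, together with the coefficients and resistances, for almost all coefficient vectors. For fixed $T$, we learn all three in polynomial time from noisy equilibria on topics with observed, uniformly random innate opinions. This algorithm needs the same derivative bound and resistances bounded away from 0 and 1, and it excludes a set of coefficient vectors of prescribed small measure.

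**Keywords:** Opinion dynamics · social network · identifiability · random walk · matrix scaling

## 1 Introduction

People are influenced by their friends, and also by people whom they reach only through friends (Estrada and Vargas-Estrada 2013). The Friedkin–Johnsen (FJ) model (Friedkin and Johnsen 1990) describes the first effect. Zhang et al. (2021) added the second by replacing the transition matrix $P$ of the network with a mixture $\sum_r\beta_rP^r$. They showed that this can change the equilibrium substantially, and they approximated the equilibrium using the sparsifiers of Cheng et al. (2015). They also remarked that it is hard to say which model gives the more convincing opinions. To decide that from data, one must be able to tell a direct tie from an indirect influence.

Several works infer networks from opinions. Wai et al. (2016) and Ravazzi et al. (2018) recover sparse influence matrices from steady states, and Wu et al. (2026) use trajectories in a model with private opinions. These works estimate the matrix that appears in the update rule. In the higher-order model, that matrix has already mixed direct and indirect influence.

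Other works try to undo such mixing. Network deconvolution (Feizi et al. 2013) inverts a known function of the adjacency matrix. Segarra et al. (2017) allow an unknown function and recover the network from its eigenvectors under sufficient conditions. De Paula et al. (2025) use the absence of loops to identify a network together with a few scalar parameters shared by all agents.

These approaches rely on the observed matrix having the same eigenvectors as the network. That fails when agents have different, unknown resistances. Higher-order walks can return to their starting point, and equilibria cannot separate the resulting self-influence from stubbornness. Each agent therefore contributes an unknown scale factor, which enters the polynomial nonlinearly. To our knowledge, no identification result was known for this model.

In this paper, we address the problem for undirected networks without loops and with unknown resistances in $(0,1)$. For known coefficients, we obtain an exact criterion. All weighted networks are identifiable up to scale if and only if $\sum_r\beta_r\theta^r$ is strictly increasing on $[-1,1]$ (Theorem 1). When its derivative is bounded away from zero, a convex program recovers the network stably (Theorem 3). The program is related to Forster's transform (Forster 2002), to Lewis weights (Cohen and Peng 2015), and to the parametrization of correlation matrices by Archakov and Hansen (2021). Each of these also chooses a diagonal matrix so that a matrix function has a prescribed diagonal.

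For unknown coefficients some restriction on the weights is unavoidable, so we consider unweighted networks. Every such network of diameter at least $T+2$ is identified among unweighted models of order at most $T$, for almost all coefficient vectors (Theorem 2). No sparsity or randomness of the network is assumed, and the diameter bound can be replaced by a weaker condition, which involves the spectrum and the complement graph.

Finally, we make this identification efficient and tolerant to noise for every fixed $T$ (Theorem 4). Here we assume the derivative bound, resistances bounded away from 0 and 1, and observed random innate opinions, and we exclude a small set of coefficient vectors. The expressed opinions may be seen only through yes/no votes. The degree of the polynomial running time depends on $T$ and is not made explicit.

## 2 Preliminaries

This section fixes notation and recalls the higher-order FJ model.

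### 2.1 Graphs and Related Matrices

A *network* $G$ is a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with positive weights and no loops. Let $A$ be its adjacency matrix and $D=\operatorname{diag}(d_1,\dots,d_n)$ its degree matrix. Put
$$L=D-A,\qquad P=D^{-1}A,\qquad N=D^{-1/2}AD^{-1/2},\qquad X=I-N .$$
The matrices $N$ and $P$ have the same eigenvalues. These lie in $[-1,1]$, and $1$ is simple. Since there are no loops, $X$ has unit diagonal. Primes mark the matrices of a second network $G'$ on the same nodes.

If $G$ is unweighted, the nonzero entries of $N$ lie in $[1/n,1]$, and the nonzero eigenvalues of $L$ lie in $[n^{-2},2n]$.

### 2.2 Norms and Functions of a Matrix

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $Y,Y'$ be symmetric and let $\psi$ be $c$-Lipschitz. Expanding in the two eigenbases gives
$$\|\psi(Y)-\psi(Y')\|_F\le c\,\|Y-Y'\|_F. \tag{1}$$

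We also use the Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3). Let $\psi$ be continuously differentiable, and work in an eigenbasis of $Y$ with eigenvalues $\lambda_i$. The derivative of $\psi(Y)$ in a direction $Z$ has entries $\psi[\lambda_i,\lambda_j]Z_{ij}$, where $\psi[\cdot,\cdot]$ is the divided difference.

### 2.3 Higher-Order Friedkin–Johnsen Model

Let $\Delta_T$ be the simplex of probability vectors in $\mathbb R^T$, with its uniform probability measure. For $b\in\mathbb R^T$, define
$$f_b(\theta)=\sum_{r=1}^Tb_r\theta^r,\qquad L^{(r)}(G)=D(I-P^r),\qquad L_b(G)=\sum_{r=1}^Tb_rL^{(r)}(G).$$
For $\beta\in\Delta_T$, the random-walk matrix polynomial $L_\beta(G)$ is a graph Laplacian (Cheng et al. 2015). With $\phi(x)=1-f_\beta(1-x)$, it satisfies
$$L_\beta(G)=D^{1/2}\phi(X)D^{1/2}. \tag{2}$$

A *model of order at most $T$* is a triple $(G,\beta,\Lambda)$, where $\beta\in\Delta_T$ and $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with resistances $\alpha_u\in(0,1)$. Given innate opinions $s\in[0,1]^n$, the iteration $x\mapsto\Lambda s+(I-\Lambda)f_\beta(P)x$ converges to $\Omega s$ (Zhang et al. 2021), where
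$$\Omega=\big(I-(I-\Lambda)f_\beta(P)\big)^{-1}\Lambda .$$
We call $\Omega$ the *equilibrium map*. The classical FJ model is the case $\beta_1=1$.

## 3 Information Contained in Equilibrium Opinions

In this section, we describe when two models have the same equilibria. Put
$$k_u=\frac{d_u\alpha_u}{1-\alpha_u},\qquad K=\operatorname{diag}(k),\qquad\text{so that}\qquad \alpha_u=\frac{k_u}{k_u+d_u}.$$

**Lemma 1.** *Every model satisfies $\Omega^{-1}-I=K^{-1}L_\beta(G)$. Suppose that $\beta_1>0$, or that $f_\beta$ is strictly increasing on $[-1,1]$. Then a model $(G',b,\Lambda')$ has the same equilibrium map if and only if $L_b(G')=cL_\beta(G)$ and $K'=cK$ for some $c>0$.*

*Proof.* The formula follows from
$$I-(I-\Lambda)f_\beta(P)=\Lambda+(I-\Lambda)(I-f_\beta(P)).$$
Under either hypothesis, $f_\beta<1$ on $[-1,1)$. So the kernel of $L_\beta(G)$ is spanned by $\mathbf 1$, and the left kernel of $\Omega^{-1}-I$ is spanned by $k$. If the two maps agree, then $k'$ lies in this left kernel. Hence $K'=cK$, and then $L_b(G')=cL_\beta(G)$. The converse is immediate. ∎

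Thus equilibria reveal $L_\beta(G)$ up to scale, but they do not directly reveal the matrix $D$ in (2).

**Example.** Three kinds of ambiguity limit what can be proved.

I. Take a model with $\beta_1>0$. The classical model on the weighted network with Laplacian $L_\beta(G)$, and with the same $K$, has the same equilibria. So unknown coefficients cannot be identified among all weighted networks.

II. Let $G$ be a cycle with $n\ge5$, and let $\beta=(1/3,2/3)$. Then $3L_\beta(G)$ is the Laplacian of the unweighted square of the cycle. The second-order model with resistances $2/5$ has the same equilibria as the classical model on the square with resistances $1/2$. So some coefficient vectors must be excluded even for unweighted networks.

III. Give the three perfect matchings on four nodes the weights $a_1,a_2>0$ and $a_3\ge0$, with sum 1. Then $D=I$, and $P$ has eigenvalues $1,2a_1-1,2a_2-1,2a_3-1$ in a basis that does not depend on the weights. If $f_\beta(2a_1-1)=f_\beta(2a_2-1)$, exchanging $a_1$ and $a_2$ leaves $f_\beta(P)$ unchanged.

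## 4 Identifiability Analysis

We first treat known coefficients and weighted networks, and then unknown coefficients and unweighted networks.

### 4.1 Known Coefficients

**Theorem 1.** *For $\beta\in\Delta_T$, the following are equivalent.*

*(a) The polynomial $f_\beta$ is strictly increasing on $[-1,1]$.*

*(b) Any two models with coefficient vector $\beta$ and the same equilibrium map have the same resistances and proportional adjacency matrices.*

*Proof.* Assume (a). By Lemma 1, after rescaling $G'$ we have $L_\beta(G')=L_\beta(G)$ and $K'=K$. Put $E=D^{1/2}D'^{-1/2}$. Then (2) gives
$$\phi(X)E=E^{-1}\phi(X'). \tag{3}$$
Let $p_i$ and $q_j$ be orthonormal eigenbases of $X$ and $X'$, with eigenvalues $x_i$ and $x'_j$. Put $e_{ij}=p_i^\top Eq_j$ and $g_{ij}=p_i^\top E^{-1}q_j$. By (3),
$$\phi(x_i)\,e_{ij}=\phi(x'_j)\,g_{ij}. \tag{4}$$

The matrices $X$ and $X'$ have the same diagonal, and $E$ is diagonal. Therefore
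$$0=\operatorname{tr}\big[(E^2-E^{-2})(X'-X)\big]=\sum_{i,j}(x'_j-x_i)(e_{ij}^2-g_{ij}^2).$$
The function $\phi$ is nonnegative and strictly increasing on $[0,2]$. If $x'_j>x_i$, then (4) gives $|g_{ij}|<|e_{ij}|$ unless both vanish. If $x'_j<x_i$, it gives the reverse inequality unless both vanish. So every term of the sum is nonnegative, and hence zero.

It follows that $e_{ij}=0$ whenever $x_i\ne x'_j$. This means $XE=EX'$, and so $\phi(X)E=E\phi(X')$. Comparing with (3) yields $(E-E^{-1})\phi(X')=0$. The symmetric matrix $\phi(X')$ has no zero row, since its kernel is spanned by a positive vector. Thus $E=I$. Consequently $D=D'$, $X=X'$ and $\Lambda=\Lambda'$.

Now suppose that (a) fails. The polynomial $f_\beta$ is nonconstant and satisfies $f_\beta(-1)\le f_\beta(1)$, so it has a local extremum in $(-1,1)$. Choose $-1<\theta_1<\theta_2<1$ with $f_\beta(\theta_1)=f_\beta(\theta_2)$. We have $\theta_1+\theta_2\le0$, since otherwise $f_\beta(\theta_2)>f_\beta(|\theta_1|)\ge f_\beta(\theta_1)$. Case III of the example, with
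$$a_1=\tfrac{1+\theta_1}2,\qquad a_2=\tfrac{1+\theta_2}2,\qquad a_3=-\tfrac{\theta_1+\theta_2}2,$$
gives two networks that violate (b). ∎

For $T=2$, condition (a) says that $\beta_1\ge2/3$. The uniqueness argument uses monotonicity only on an interval containing both spectra. For instance, $\beta=(1/2,1/2)$ gives uniqueness among networks whose eigenvalues are at least $-1/2$.

### 4.2 Unknown Coefficients

Fix $T\ge2$. In this subsection and in Section 5.2, implied constants and exponents depend only on $T$.

**Definition 1.** For $0<\sigma\le1$, an unweighted network is *$\sigma$-spread* if its complement is connected and $P$ has $T+3$ eigenvalues at pairwise distance at least $\sigma$.

**Lemma 2.** *An unweighted network of diameter at least $T+2$ is $\sigma$-spread with $\sigma=(2n)^{-(T+2)}$.*

*Proof.* A graph with a disconnected complement has diameter at most 2. Suppose that a maximal $\sigma$-separated set of eigenvalues has $j\le T+2$ elements, and let $q$ be the monic polynomial with these roots. Then $\|q(N)\|_2\le2^{j-1}\sigma<n^{-j}$. But for nodes $u,v$ at distance $j$, we have $q(N)_{uv}=(N^j)_{uv}\ge n^{-j}$, a contradiction. ∎

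The next lemma is a quantitative form of the classical fact that $T+3$ points in general position lie on a unique rational normal curve of degree $T$. We use the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7). It states that if $\Phi,\Gamma$ are continuous semialgebraic functions on a compact semialgebraic set, and $\Phi=0$ implies $\Gamma=0$, then $|\Gamma|^\nu\le C|\Phi|$ for some integer $\nu\ge1$ and some $C$.

**Lemma 3.** *Let $p=p_1,p_2,\dots,p_T$ be polynomials of degree at most $T$ with coefficients in $[-1,1]$. Write $p(y)=\sum_jc_jy^j$, and let $y_1,\dots,y_{T+3}\in[-1,1]$. Put*
$$\Phi=\max_{r,i}|p(y_i)^r-p_r(y_i)|,\qquad \Gamma=\max_{j\ge2}|c_j|\cdot\prod_{i<l}|p(y_i)-p(y_l)|.$$
*Then $\Gamma^\nu\le C\Phi$, with $\nu$ and $C$ depending only on $T$.*

*Proof.* It suffices to show that $\deg p\le1$ when $\Phi=0$ and the numbers $x_i=p(y_i)$ are distinct. The $y_i$ are then distinct as well.

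For distinct $z_1,\dots,z_{T+3}$, put $\omega_i(z)=\prod_{l\ne i}(z_i-z_l)^{-1}$. A divided difference of order $T+2$ annihilates polynomials of degree at most $T+1$. By a dimension count, the vectors orthogonal to $(z_i^r)_i$ for all $0\le r\le T$ are therefore exactly the vectors $(\ell(z_i)\omega_i(z))_i$ with $\deg\ell\le1$.

Since $x_i^r=p_r(y_i)$, both $(\omega_i(y))_i$ and $(y_i\omega_i(y))_i$ are orthogonal to $(x_i^r)_i$ for $0\le r\le T$. Hence
$$\omega_i(y)=(ax_i+b)\,\omega_i(x),\qquad y_i\,\omega_i(y)=(cx_i+d)\,\omega_i(x)$$
for some $a,b,c,d$ with $(a,b)\ne(0,0)$. The polynomial $(ay-c)p(y)+by-d$ has degree at most $T+1$ and has $T+3$ roots, so it is zero. If $\deg p\ge2$, this forces $a=c=0$ and then $b=0$, a contradiction. ∎

We can now show that no other network imitates all $T$ orders of $G$, even approximately.

**Lemma 4.** *There is a constant $C_0=C_0(T)$ with the following property. Let $G$ be $\sigma$-spread, let $G'$ be an unweighted network, and let $R\ge1$. Suppose that for each $r\le T$ there is $b^{(r)}\in\mathbb R^T$ with $\|b^{(r)}\|_1\le R$ and*
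$$\|L^{(r)}(G)-L_{b^{(r)}}(G')\|_F\le\delta,\qquad\text{where }\ \delta\le(\sigma/(nR))^{C_0}.$$
*Then $G'=G$.*

*Proof.* Since $n\ge T+3$, increasing $C_0$ absorbs any constant factor.

*Step 1: the degrees are proportional.* Note that $L^{(2)}(G)=2L-LD^{-1}L$. So
$$B_1=L_{b^{(1)}}(G'),\qquad B_2=2B_1-L_{b^{(2)}}(G')$$
are within $3\delta$ of $L$ and $LD^{-1}L$, respectively, and both have spectral norm $O(n)$. Each $B_i$ is $D'$ times a polynomial in $P'$, so $B_1D'^{-1}B_2=B_2D'^{-1}B_1$. Therefore
$$\|LWL\|_2=O(n\delta),\qquad\text{where }\ W=D'^{-1}LD^{-1}-D^{-1}LD'^{-1}.$$
Multiplying on both sides by the pseudoinverse of $L$ gives $\|\Pi W\Pi\|_2=O(n^5\delta)$, where $\Pi=I-\mathbf 1\mathbf 1^\top/n$. As $W$ is antisymmetric,
$$(\Pi W\Pi)_{uv}=W_{uv}-a_u+a_v,\qquad\text{where }\ a=W\mathbf 1/n.$$

On non-edges of $G$ we have $W_{uv}=0$. Following paths in the connected complement gives $|a_u-a_v|=O(n^6\delta)$ for all $u,v$. Hence every entry of $W$ is $O(n^6\delta)$. On an edge of $G$, however,
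$$|W_{uv}|=\frac{|d_ud'_v-d'_ud_v|}{d_ud_vd'_ud'_v}$$
is either zero or at least $n^{-4}$. It must be zero. By connectivity, $D'=cD$ for some $c\le n$.

*Step 2: $N$ is nearly an affine function of $N'$.* Multiply the hypothesis on both sides by $D^{-1/2}$. This gives
$$\|N^r-q_r(N')\|_2\le\delta,\qquad\text{where }\ q_r(y)=1-c\sum_jb^{(r)}_j(1-y^j).$$
The coefficients of $q_r$ have absolute value at most $S=2nR$. Also $\|q_1(N')^r-N^r\|_2=O(\delta)$. Thus $|q_1(y)^r-q_r(y)|=O(\delta)$ at every eigenvalue $y$ of $N'$.

By Weyl's inequality, there are eigenvalues $y_1,\dots,y_{T+3}$ of $N'$ whose images under $q_1$ are at least $\sigma/2$ apart. Apply Lemma 3 to $p_r=q_r/S^r$. It shows that the coefficients of $q_1$ of degree at least 2 have absolute value at most $(S/\sigma)^{O(1)}\delta^{1/\nu}$. For large $C_0$, there are consequently real numbers $h_0,h_1$ with
$$\|N-h_0I-h_1N'\|_2<\frac1{4n^2}.$$

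*Step 3: the edges agree.* An edge of $G$ absent from $G'$ would give an entry of size at least $1/n$ in the last matrix. So every edge of $G$ is an edge of $G'$, and any one of them shows that $|h_1|\ge1/(2n)$. An edge of $G'$ absent from $G$ would now give an entry of size at least $1/(2n^2)$. Thus $G'=G$. ∎

**Theorem 2.** *Let $T\ge2$. Let $G$ be an unweighted network with connected complement and at least $T+3$ distinct eigenvalues of $P$; diameter at least $T+2$ suffices. There is a finite union $\mathcal E$ of proper linear subspaces of $\mathbb R^T$ such that, for every $\beta\in\Delta_T\setminus\mathcal E$ and every $\Lambda$, no other model of order at most $T$ on an unweighted network has the same equilibrium map as $(G,\beta,\Lambda)$.*

*If instead $P$ has at most $T$ distinct eigenvalues, this uniqueness fails for every $\beta$ with positive entries.*

*Proof.* The network $G$ is $\sigma$-spread for some $\sigma>0$. For each unweighted $G'\ne G$, consider the linear space
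$$\{a\in\mathbb R^T: L_a(G)=L_b(G')\text{ for some }b\in\mathbb R^T\}.$$
It is a proper subspace, by Lemma 4 with $\delta=0$. Let $\mathcal E$ be the union of these subspaces and the hyperplane $a_1=0$.

Let $\beta\notin\mathcal E$, and let $(G',b,\Lambda')$ have the same equilibrium map. Lemma 1 gives $G'=G$ and $L_b(G)=cL_\beta(G)$. The polynomial $(1-f_b)-c(1-f_\beta)$ has degree at most $T$ and vanishes at every eigenvalue of $P$, so it is zero. Hence $c=1$ and $b=\beta$. Then $K'=K$, and so $\Lambda'=\Lambda$.

For the last claim, the minimal polynomial of $P$ has degree at most $T$ and vanishes at 1. It can therefore be written as $\sum_ra_r(1-\theta^r)$ with $a\ne0$, and then $L_a(G)=0$. Since $L_\beta(G)\ne0$, the vector $a$ is not parallel to $\beta$. For small $t\ne0$, normalizing $\beta+ta$ gives a different vector in $\Delta_T$ with a proportional Laplacian. Lemma 1 supplies matching resistances. ∎

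## 5 Fast Recovery of the Model

This section turns the uniqueness results into algorithms. For $\gamma>0$, let
$$\mathcal B_\gamma=\{\beta\in\Delta_T: f'_\beta\ge\gamma\text{ on }[-1,1]\}.$$
This set contains every $\beta$ with $\beta_1\ge\gamma+\sum_{r\ge2}r\beta_r$. In particular, for fixed $T$ and $\gamma\le1/2$, its measure is bounded below by a positive constant. Running times count arithmetic operations, with an eigendecomposition costing $O(n^3)$.

### 5.1 Inverting a Random-Walk Matrix Polynomial by Convex Scaling

Let $\beta\in\mathcal B_\gamma$. Let $\bar r=\sum_rr\beta_r$ be the mean order, and put $\kappa=\bar r/\gamma$. Since $\bar r\ge1$, we have $\kappa\ge1/\gamma\ge1$.

On $[0,2]$ we have $\gamma\le\phi'\le\bar r$. Extend $\phi$ linearly to a continuously differentiable function on $\mathbb R$, and let $\psi=\phi^{-1}$. Then $\psi(0)=0$ and $1/\bar r\le\psi'\le1/\gamma$.

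Let $M$ be positive semidefinite with positive diagonal. For $t\in\mathbb R^n$, define
$$D_t=\operatorname{diag}(e^{t_u}),\qquad Y(t)=D_t^{-1/2}MD_t^{-1/2},\qquad F(t)=\sum_ut_u+\operatorname{tr}\Psi(Y(t)),$$
where $\Psi(\lambda)=\int_0^\lambda\psi(x)\,dx/x$. The matrix $D_t$ is a guess for the degrees. The next lemma shows that minimizing $F$ removes the loops from the network recovered with this guess.

**Lemma 5.** *The derivatives of $F$ satisfy*
$$\partial_uF=1-\psi(Y(t))_{uu},\qquad \frac1{\bar r}\operatorname{diag}Y(t)\preceq\nabla^2F(t)\preceq\frac1\gamma\operatorname{diag}Y(t).$$
*The function $F$ has a unique minimizer. It lies in the box $\mathcal Q=\{t:\gamma\le M_{uu}e^{-t_u}\le\bar r\text{ for all }u\}$, and $\kappa^{-1}I\preceq\nabla^2F\preceq\kappa I$ on $\mathcal Q$.*

*Proof.* Let $H=\operatorname{diag}(h)$. The derivative of $Y$ in direction $h$ is $-(HY+YH)/2$. Since $\lambda\Psi'(\lambda)=\psi(\lambda)$, the gradient formula follows. In an eigenbasis of $Y$, the Daleckii–Krein formula gives
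$$h^\top\nabla^2F\,h=\sum_{i,j}\psi[\lambda_i,\lambda_j]\,\frac{\lambda_i+\lambda_j}2\,H_{ij}^2 .$$
All $\lambda_i$ are nonnegative, and the divided differences lie in $[1/\bar r,1/\gamma]$. Without the divided differences, the sum equals $\operatorname{tr}(YH^2)=\sum_uY_{uu}h_u^2$. This proves the Hessian bounds, and hence strict convexity.

A minimizer exists because $F(t)\ge\sum_u(t_u+M_{uu}e^{-t_u}/\bar r)$. At the minimizer, $\psi(Y)$ has unit diagonal. The inequalities $Y/\bar r\preceq\psi(Y)\preceq Y/\gamma$ then place it in $\mathcal Q$. The bounds on $\mathcal Q$ follow from $Y_{uu}=M_{uu}e^{-t_u}$. ∎

**Algorithm 1:** INVERT$(M,\beta,\gamma,\delta)$

1. Choose any $t\in\mathcal Q$.
2. Repeat $\lceil\kappa^2\log(\sqrt n\,\kappa/\delta)\rceil$ times: replace $t$ by the projection of $t-\nabla F(t)/\kappa$ onto $\mathcal Q$.
3. Return $\hat D=D_t$ and $\hat A=D_t^{1/2}\big(I-\psi(Y(t))\big)D_t^{1/2}$.

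**Theorem 3.** *Let $G$ be any weighted network, let $\beta\in\mathcal B_\gamma$, and let $0<\delta\le1/(4\kappa^2)$. Suppose that $M$ is positive semidefinite and*
$$\|D^{-1/2}(M-L_\beta(G))D^{-1/2}\|_F\le\delta .$$
*Then the output of Algorithm 1 satisfies*
$$\|\log\hat D-\log D\|_F\le3\kappa^2\delta,\qquad \|D^{-1/2}(\hat A-A)D^{-1/2}\|_F=O(\kappa^3\delta),$$
*where the implied constant is absolute.*

*Proof.* Put $t^*=(\log d_u)_u$. By (2), $\|Y(t^*)-\phi(X)\|_F\le\delta$. Since $\phi(X)\succeq\gamma X$, we have $Y(t^*)_{uu}\ge\gamma/2$. In particular, $M$ has positive diagonal. Since $X=\psi(\phi(X))$ has unit diagonal, (1) gives $\|\nabla F(t^*)\|_2\le\delta/\gamma$.

Let $\hat t$ be the minimizer. Each $Y(t)_{uu}$ is monotone along the segment from $t^*$ to $\hat t$, so it stays at least $\gamma/2$. The Hessian is thus at least $I/(2\kappa)$ on this segment, and $\|\hat t-t^*\|_2\le2\kappa^2\delta$.

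By Lemma 5, each iteration contracts the distance to $\hat t$ by a factor $1-\kappa^{-2}$. The diameter of $\mathcal Q$ is $\sqrt n\log\kappa$. Hence the final $t$ is within $\delta$ of $\hat t$, which proves the first bound.

Put $E=\hat D^{1/2}D^{-1/2}$. The first bound gives $\|E^{\pm1}-I\|_F\le3\kappa^2\delta<1$. Also $Y(t)=E^{-1}Y(t^*)E^{-1}$ and $\|Y(t^*)\|_2\le3$. So $\|Y(t)-\phi(X)\|_F=O(\kappa^2\delta)$, and (1) gives $\|\psi(Y(t))-X\|_F=O(\kappa^3\delta)$. Finally,
$$D^{-1/2}(\hat A-A)D^{-1/2}=E\big(X-\psi(Y(t))\big)E+(ENE-N),$$
and $\|N\|_2=1$. The second bound follows. ∎

*Complexity Analysis.* Each iteration uses one eigendecomposition and $n$ evaluations of $\psi$, which can be done by bisection. There are $O(\kappa^2\log(n\kappa/\delta))$ iterations. Neither this number nor the error bounds depend on the edge weights or the spectral gap.

### 5.2 Learning the Network and the Coefficients from Noisy Opinions

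Suppose that we observe $J$ independent topics. On each topic we see the innate vector $s$, which is uniform on $[0,1]^n$, and a report $y\in[0,1]^n$ with $\mathbb E[y\mid s]=\Omega s$. For example, each agent may vote yes with probability equal to its equilibrium opinion.

Write $\bar L_\beta(G)=L_\beta(G)/\operatorname{tr}L_\beta(G)$. For unweighted $G$ and $\beta\in\mathcal B_{\gamma/2}$, we have $L_\beta(G)\succeq\gamma L/2$, and so
$$\gamma n/2\le\operatorname{tr}L_\beta(G)\le n^2. \tag{5}$$
Consequently $\beta\mapsto\bar L_\beta(G)$ is $(n/\gamma)^{O(1)}$-Lipschitz on $\mathcal B_{\gamma/2}$.

Let $\rho=(\gamma/(Tn))^{C_1}$ for a sufficiently large constant $C_1$. Define DECODE$(M,b)$ to run INVERT$(M,b,\gamma/2,2n^2\rho)$ and return an unweighted graph. Its edges are the pairs whose entry in $\hat A$ exceeds half the largest off-diagonal entry.

**Algorithm 2:** LEARN, with $J$ topics and grid spacing $h$, where $1/h$ is an integer

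1. Let $\hat\Omega$ be the average of $12\,y(s-\frac12\mathbf 1)^\top$ over the topics, and put $\hat Q=\hat\Omega^{-1}-I$.
2. Let $\hat k$ be a unit left singular vector for the smallest singular value of $\hat Q$, signed to have positive sum.
3. Symmetrize $\operatorname{diag}(\hat k)\hat Q$, and let $M$ be the positive semidefinite part of the result. Divide both $M$ and $\hat k$ by $\operatorname{tr}M$.
4. For every $b\in\mathcal B_{\gamma/2}$ whose coordinates are multiples of $h$, compute $G_b=$ DECODE$(M,b)$.
5. Among the connected graphs $G_b$, choose one that minimizes $\|\bar L_b(G_b)-M\|_F$.
6. Return $G_b$, $b$, and $\hat\alpha_u=\tau\hat k_u/(\tau\hat k_u+d_u(G_b))$, where $\tau=\operatorname{tr}L_b(G_b)$.

**Lemma 6.** *Let $G$ be unweighted, let $\beta\in\mathcal B_\gamma$, and let all resistances lie in $[\alpha_0,1-\alpha_0]$. For $0<\delta<1$, a number $J=(n/(\gamma\alpha_0\delta))^{O(1)}$ of topics suffices to ensure, with probability at least $1-1/n$, that after Line 3*
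$$\|M-\bar L_\beta(G)\|_F\le\delta,\qquad \|\hat k-k/\operatorname{tr}L_\beta(G)\|_2\le\delta .$$

*Proof.* The estimator $\hat\Omega$ is unbiased, and the averaged matrices have bounded entries. By Hoeffding's inequality, $O(\zeta^{-2}\log n)$ topics give entrywise error at most $\zeta$ with the stated probability.

We have $\alpha_0\le k_u\le n/\alpha_0$. Hence $Q=K^{-1}L_\beta(G)$ has norm at most $2n/\alpha_0$, and its second smallest singular value is at least $\gamma\alpha_0n^{-3}$. Its left kernel is spanned by $k$. For small $\zeta$, the standard perturbation bounds for inverses and singular vectors (Stewart and Sun 1990) show that $\hat Q$ and the vector in Line 2 are within $(n/(\gamma\alpha_0))^{O(1)}\zeta$ of $Q$ and $k/\|k\|_2$.

A bound of the same form holds for the distance from $\operatorname{diag}(\hat k)\hat Q$ to $L_\beta(G)/\|k\|_2$. Symmetrizing and taking the positive semidefinite part do not increase this distance. By (5), dividing by the trace costs another polynomial factor. ∎

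**Lemma 7.** *Let $G'$ be an unweighted network, and let $a,b\in\mathcal B_{\gamma/2}$ with $\|a-b\|_1\le\rho$. If $M$ is positive semidefinite and $\|M-\bar L_a(G')\|_F\le\rho$, then* DECODE$(M,b)=G'$.

*Proof.* Let $\tau=\operatorname{tr}L_a(G')$, and consider the network with adjacency matrix $A'/\tau$. Its polynomial with coefficients $a$ is $\bar L_a(G')$. For this network and the coefficients $b$, the error in the hypothesis of Theorem 3 is at most $\tau\rho+\sqrt n\,\rho\le2n^2\rho$. Since $\kappa\le2T/\gamma$, that theorem gives
$$|\tau\hat A_{uv}-A'_{uv}|=O(\kappa^3n^3\rho)\le1/5$$
when $C_1$ is large. The threshold therefore selects exactly the edges of $G'$. ∎

There are exponentially many networks, so a direct union bound over them would tolerate only exponentially small noise. Lemma 7 avoids this loss. It implies that only polynomially many networks can come close to $G$ at all.

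**Lemma 8.** *For $0<\eta<1$, there is $\delta_0=(\gamma\sigma\eta/n)^{O(1)}$ with the following property. For every $\sigma$-spread $G$, there is a set $\mathcal E\subset\Delta_T$ of measure at most $\eta$ such that*
$$\|\bar L_\beta(G)-\bar L_b(G')\|_F>\delta_0$$
*for all $\beta\in\mathcal B_\gamma\setminus\mathcal E$, all $b\in\mathcal B_{\gamma/2}$, and all unweighted networks $G'\ne G$.*

*Proof.* Call an unweighted network $G'\ne G$ a *rival* if $\|\bar L_a(G)-\bar L_b(G')\|_F\le\rho/2$ for some $a,b\in\mathcal B_{\gamma/2}$. Choose a net $\mathcal N\subset\mathcal B_{\gamma/2}$ of size $(n/\gamma)^{O(1)}$. Make it fine enough that moving any $a\in\mathcal B_{\gamma/2}$ to its nearest net point changes $a$ by at most $\rho$ in $\ell_1$, and changes $\bar L_a(G)$ by at most $\rho/2$. By Lemma 7, every rival equals DECODE$(\bar L_a(G),b)$ for some $a,b\in\mathcal N$. So there are at most $|\mathcal N|^2$ rivals.

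Put $\mu=\eta/|\mathcal N|^2$. For a rival $G'$, define the compact set
$$\mathcal C=\{\beta\in\Delta_T:\ \|L_\beta(G)-L_v(G')\|_F\le n^2\delta_0\text{ for some }v\text{ with }\|v\|_1\le2n/\gamma\}.$$
We claim that $\mathcal C$ has measure at most $\mu$ for a suitable $\delta_0$.

Suppose not. Choose $\beta^{(1)},\dots,\beta^{(T)}\in\mathcal C$ to maximize $m=|\det(\beta^{(1)},\dots,\beta^{(T)})|$. Then $m>0$. By Cramer's rule, every point of $\mathcal C$ is an affine combination of these points with coefficients in $[-1,1]$. The set of all such combinations has measure $O(m)$, so $1/m=O(1/\mu)$.

By Cramer's rule and Hadamard's inequality, each standard basis vector of $\mathbb R^T$ is a linear combination of the $\beta^{(i)}$ with coefficients of absolute value at most $1/m$. Take the same combinations of the corresponding vectors $v$. These satisfy the hypothesis of Lemma 4 with
$$R=O\big(n/(\gamma\mu)\big),\qquad \delta=O(n^2\delta_0/\mu),$$
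provided that $\delta_0$ is a sufficiently high power of $\gamma\sigma\eta/n$. That lemma gives $G'=G$, a contradiction. This proves the claim.

Require also $\delta_0\le\rho/2$, and let $\mathcal E$ be the union of the sets $\mathcal C$ over all rivals. Its measure is at most $\eta$. Suppose that $\|\bar L_\beta(G)-\bar L_b(G')\|_F\le\delta_0$ for some $\beta\in\mathcal B_\gamma$, $b\in\mathcal B_{\gamma/2}$ and $G'\ne G$. Then $G'$ is a rival. By (5), the vector $v=b\,\operatorname{tr}L_\beta(G)/\operatorname{tr}L_b(G')$ shows that $\beta\in\mathcal E$. ∎

Lemmas 6–8 together give the learning guarantee.

**Theorem 4.** *Fix $T\ge2$, and let $\gamma,\sigma,\eta,\alpha_0,\varepsilon\in(0,1/2]$ be given. For every $\sigma$-spread unweighted network $G$, there is a set $\mathcal E\subset\Delta_T$ of measure at most $\eta$ for which the following holds.*

*Let $\beta\in\mathcal B_\gamma\setminus\mathcal E$, and let all resistances lie in $[\alpha_0,1-\alpha_0]$. For suitable $J$ and $h$, Algorithm 2 returns $G$ exactly, and every $\beta_r$ and $\alpha_u$ to within $\varepsilon$, with probability at least $1-1/n$. The number of topics and the running time are polynomial in $n/(\gamma\sigma\eta\alpha_0\varepsilon)$. For networks of diameter at least $T+2$, they are polynomial in $n/(\gamma\eta\alpha_0\varepsilon)$.*

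*Proof.* Let $\delta\le\delta_0/3$, and work on the event of Lemma 6. Choose an inverse-polynomial $h$ such that the grid point $b$ nearest to $\beta$ lies in $\mathcal B_{\gamma/2}$ and satisfies
$$\|b-\beta\|_1\le\rho,\qquad \|\bar L_b(G)-\bar L_\beta(G)\|_F\le\delta.$$
By Lemma 7, $G_b=G$, and its residual in Line 5 is at most $2\delta$. The pair $(\hat G,\hat b)$ selected in Line 5 therefore satisfies
$$\|\bar L_{\hat b}(\hat G)-\bar L_\beta(G)\|_F\le3\delta\le\delta_0 .$$
Lemma 8 gives $\hat G=G$.

Put $c=\operatorname{tr}L_\beta(G)/\operatorname{tr}L_{\hat b}(G)$. By (2) and (5), the polynomial $(1-f_\beta)-c(1-f_{\hat b})$ has absolute value at most $3n^2\delta$ at every eigenvalue of $P$. Lagrange interpolation at $T+1$ eigenvalues that are $\sigma$ apart bounds its coefficients by $O(n^2\delta/\sigma^T)$. These coefficients are $1-c$ and $c\hat b_r-\beta_r$. Hence
$$|1-c|+\|\hat b-\beta\|_1=O(n^2\delta/\sigma^T).$$

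Together with Lemma 6, this shows that $\tau\hat k$ is within $(n/(\alpha_0\sigma))^{O(1)}\delta$ of $k$. The function $x\mapsto x/(x+d_u)$ is 1-Lipschitz for $x\ge0$. An inverse-polynomial choice of $\delta$ therefore makes all errors at most $\varepsilon$.

There are $O(h^{-(T-1)})$ grid points, and each costs polynomial time. The last statement follows from Lemma 2. ∎

## 6 Conclusion

In this paper, we studied when equilibrium opinions separate direct ties, higher-order influence and stubbornness on undirected networks without loops. With known coefficients, monotonicity of a single polynomial decides whether all weighted networks are identifiable. With unknown coefficients of order at most $T$, unweighted networks of diameter at least $T+2$ are identifiable for almost all coefficient vectors. Under the hypotheses of Theorem 4, noisy data suffice to learn the whole model in polynomial time. In that setting, the strength of higher-order influence can be estimated without observing the network.

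Some questions remain open. Theorem 2 needs no monotonicity, but our algorithms do. They do not cover the choice $\beta=(1/2,1/2)$ used in the experiments of Zhang et al. (2021). We have not determined whether sparsity can replace the restriction to unweighted networks when the coefficients are unknown. Directed networks, unobserved innate opinions, and a learning algorithm whose running time is polynomial in $T$ are also left for future work.
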